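# No Tinier Index: Random Projection Is an Optimal Reduction from $c$-Approximate to Exact Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to answer $c$-approximate nearest neighbor ($c$-ANN) queries is to represent each of the $n$ data points by $m$ real numbers, retrieve the $T$ best points in that space, and check them against the original data. Sun et al. showed that a Gaussian projection makes this work with $m=O(\log(n/T))$, and their argument gives $m=O(\epsilon^{-2}\log(n/T))$ for $c=1+\epsilon$. One may hope that a non-linear or learned representation needs fewer dimensions.

We prove that none does. For every fixed $c$, and uniformly as $\epsilon$ decreases to a small power of $T/n$, constant success probability requires $m=\Omega(\epsilon^{-2}\log(n/T))$. The coordinates may have infinite precision. The data vectors may be chosen jointly after seeing the whole dataset. The query encoder may be an arbitrary function, specialized to the dataset by a small constant times $\epsilon^{-2}n\log(n/T)$ bits. The proof never rounds a coordinate. It is based on Yao–Yao partitions centered at a prescribed point.

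## 1. INTRODUCTION

Exact nearest neighbor search is much easier in a few dimensions than in many. The SRS method of Sun, Wang, Qin, Zhang and Lin [26] exploits this. It projects the data to $\mathbb R^m$, runs an exact $T$-nearest neighbor query there, and returns the best of the $T$ candidates. Its authors point out that, in typical settings, this reduces $c$-ANN search in any dimension to exact search in at most ten.

The price is that $T$ is a constant fraction of $n$ when $m$ is constant. A reduction with constant $m$ and $T=n^{0.9}$ would let low-dimensional indexes solve the high-dimensional problem with sublinear cost. It is therefore natural to ask whether the price is due to Gaussian projections, or is paid by every representation.

Counting bits does not answer this question, since one real coordinate can hold the entire dataset. Nor can we round the coordinates, since only the order of the scores matters and their gaps may be arbitrarily small. Unbounded precision can in fact be powerful: inner products in a dimension independent of the string length decide whether two strings are within a fixed Hamming distance [11].

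In this paper, we determine the optimal dimension up to a constant factor. Our contributions are as follows.

- We prove the lower bound $m=\Omega(\epsilon^{-2}\log(n/T))$ for arbitrary asymmetric, data-dependent representations, under Euclidean distance or inner product (Theorem 1). Hence SRS is optimal among all such reductions. In particular, constant $m$ forces $T=\Omega(n)$.
- The bound charges separately for real coordinates and for the bits of a trained query encoder. It shows that a real coordinate is worth only a constant number of bits for this task.
- We derive it from a Gaussian inequality for halfspaces composed with an arbitrary feature map (Theorem 2). The inequality needs no continuity or margin, and tolerates failure on most near pairs.

**Table 1: Bounds on the Target Dimension**

| Result | Maps | Requirement | Dimension |
|---|---|---|---|
| SRS [26] | Gaussian projection | a $c$-ANN in the top $T$, constant probability | $O(\epsilon^{-2}\log(n/T))$ |
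| Larsen and Nelson [16] | arbitrary | all distances kept within $1+\epsilon$ | $\Omega(\epsilon^{-2}\log n)$ |
| Sign-rank [12, 10] | arbitrary, fixed before the data | every near and far pair classified correctly | grows with the original dimension |
| Theorem 1 | arbitrary, data-dependent (Section 2.1) | a $c$-ANN in the top $T$, constant probability | $\Omega(\epsilon^{-2}\log(n/T))$ |

## 2. PRELIMINARIES

### 2.1 Problem Definition

A dataset consists of points $o_1,\dots,o_n\in\mathbb R^d$. A $c$-ANN of a query $q$ is a data point whose distance to $q$ is at most $c$ times the smallest such distance.

An **$(m,T,B)$-reduction** works as follows. Every step may use a shared random seed of unlimited length.

1. From the whole dataset, it computes vectors $v_1,\dots,v_n\in\mathbb R^m$ and a string $s$ of $B$ bits.
2. From $s$ and $q$, it computes a vector $g_s(q)\in\mathbb R^m$.
3. The *candidates* are the $T$ indices $i$ for which $v_i$ is closest to $g_s(q)$, or alternatively has the largest inner product with it. Ties are broken by an order that does not depend on $q$.

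The reduction has *success probability* $p$ if, for every dataset and query, the candidates include a $c$-ANN with probability at least $p$. There is no restriction on computation or precision. SRS has $B=0$. So does an encoder of any size trained on independent samples from the data distribution.

Some bound on $B$ is necessary. For polynomially bounded integer coordinates and small $\epsilon$, a sketch of $O(\epsilon^{-2}n\log n\log(1/\epsilon))$ bits lets the encoder find the answer $i$ by itself [14]. It can then use $m=T=1$ with $v_i=i$.

### 2.2 Halfspace Depth and Gaussian Inequalities

A *halfspace* is an open set $\{x\in\mathbb R^M:\langle u,x\rangle>t\}$, unless we call it closed. We allow $u=0$.

Let $\mu$ be a probability measure on a finite set $V\subset\mathbb R^M$, and let $0<\beta\le1$. A point $z\in\mathbb R^M$ is **$\beta$-deep** for $\mu$ if every halfspace containing $z$ has measure at least $\beta$. The same then holds for closed halfspaces. By separation, the set of $\beta$-deep points is
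$$D_\beta(\mu)=\bigcap\{\operatorname{conv}U:\ U\subseteq V,\ \mu(U)>1-\beta\}.\tag{1}$$
It is compact and convex, and for a given $V$ it is one of finitely many sets.

We use the following classical results.

**FACT 1** (centerpoints; see [19]). *$D_{1/(M+1)}(\mu)$ is nonempty. Applying this to $\mu$ conditioned on $H$, every halfspace $H$ with $\mu(H)\ge\beta$ meets $D_{\beta/(M+1)}(\mu)$.*

**FACT 2** ($\epsilon$-nets [13]). *There is an absolute integer $C_0$ such that, with probability at least $1/2$, a set of $C_0M$ independent samples from $\mu$ meets every closed halfspace of measure at least $1/2$.*

**FACT 3** (ham sandwich [25]). *For any $r$ finite Borel measures on $\mathbb R^r$, some hyperplane has at most half of each measure strictly on either side.*

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, and let $\xi\sim\gamma$. Write $\mathsf N_\rho F(x)=\mathbf E\,F(\rho x+\sqrt{1-\rho^2}\,\xi)$.

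**FACT 4** (hypercontractivity [22]). *For $0<\rho<1$, we have $\|\mathsf N_\rho F\|_{1+\rho^{-2}}\le\|F\|_2$, with norms taken under $\gamma$.*

**FACT 5** (reverse hypercontractivity [6, 20]). *Let $W,U$ be $r$-correlated standard Gaussian vectors with $|r|\le1/2$. For measurable $F,G$ with values in $[0,1]$,*
$$\mathbf E[F(W)G(U)]\ \ge\ \|F\|_{1/2}\|G\|_{1/2}\ \ge\ (\mathbf EF\cdot\mathbf EG)^2 .$$

### 2.3 Notations

**Table 2: Notations**

| Symbol | Explanation |
|---|---|
| $c=1+\epsilon$ | approximation ratio |
| $T$, $L$ | number of candidates, and $L=\ln(n/T)$ |
| $m\ge1$, $B$ | real coordinates per point, and bits given to the query encoder |
| $p$ | success probability |
| $\alpha$ | correlation between a query and its planted neighbor |
| $\Phi$, $M$ | a feature map and its target dimension |

## 3. RELATED WORKS

### 3.1 Dimension Reduction and Sketches

The upper bound is due to Sun et al. [26]. Anagnostopoulos, Emiris and Psarros [2] developed the same trade-off as embeddings with slack. Sao [23] analyzes how much ranking information random projections retain on Gaussian data.

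Larsen and Nelson [16] proved that the Johnson–Lindenstrauss lemma is optimal even for non-linear maps. Their argument rounds the embedded points, which is possible because distances are preserved. Indyk and Wagner [14] bound the number of bits in nearest neighbor sketches. These results do not constrain an embedding that preserves only ranks.

### 3.2 Embedding-based Retrieval and Sign-Rank

Recent works study the dimension needed to realize prescribed top-$k$ sets or margins [27, 4], or to approximate all scores additively [15]. We ask only that one near neighbor appear in a long list with constant probability.

The closest results without a margin assumption concern sign-rank. Hatami, Hosseini and Meng [12], and Frick, Hosseini and Vasileuski [10], use topology to bound the dimension needed to separate *all* near pairs from *all* far pairs. Bindua et al. [5] study approximate sign-rank, where errors are allowed but every row must be approximable under every distribution. Bourneuf, Kiladjian and Thomassé [7] show that every completion of the Gap Hamming problem has unbounded VC dimension. In our setting, once the seed is fixed, the representation may fail entirely on most data points, and it depends on the dataset.

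### 3.3 Sources of the Tools

The partition in Lemma 2 is due to Yao and Yao [28]; see Lehec [18] for a modern treatment. Alon et al. [1] used it to find sets of points and halfspaces, of relative size $2^{-O(M)}$, that are either completely incident or completely non-incident. Their result does not say which case occurs. Fox, Pach and Suk [9] guarantee the incident case when incidences are dense, with a factor $M^{-O(M)}$. Our tight bound depends on removing that factor.

Convex hulls of $\epsilon$-nets were used by Naszódi [21] to approximate convex bodies. The principle that two large sets contain pairs at atypical correlations appears in [20] and in the Gap Hamming lower bound of [8]. Our hard distribution is the standard planted instance; see [3].

## 4. OVERVIEW

After a suitable change of features, the queries that retrieve a given data point are essentially those in a halfspace of $\mathbb R^{m+2}$. That halfspace must contain few random queries, yet many of the queries near the data point. We show that very few data points admit such a halfspace.

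The proof rests on two geometric observations.

- **Deep points can be sampled.** One can draw a random deep point that lies in any given halfspace of constant measure with probability $2^{-O(M)}$ (Lemma 1).
- **A deep point brings a large set with it.** A halfspace containing a given $\beta$-deep point *entirely* contains one of $2^M$ fixed sets, each of measure about $\beta2^{-M}$ (Lemma 3).

Exact containment survives any change of the joint distribution. Fact 5 therefore lets us lower the correlation between query and data point slightly, at a cost of $2^{-O(M)}$ in probability. We reveal the query's noise in a constant number of stages and lower the correlation at each, until it is zero. Fact 4 then supplies the factor $\epsilon^{-2}$.

One difficulty remains. Sampling is cheap only for halfspaces of constant measure, whereas a deep point certifies much less. We overcome this by constructing the samplers from the last stage backwards. The points of each stage are deep for the *sampler* of the next stage.

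## 5. OUR RESULTS

We state the results here and prove them in Section 6.

### 5.1 The Optimal Dimension

**THEOREM 1.** *For every $c_0>1$ there are $a,L_0>0$ with the following property. Let $1<c=1+\epsilon\le c_0$, let $L=\ln(n/T)\ge L_0$, and suppose $\epsilon,p\ge(T/n)^{1/50}$. Every $(m,T,B)$-reduction for $c$-ANN in dimension $d\ge4c^8\epsilon^{-2}\ln n$ with success probability $p$ satisfies*
$$m\ln\frac2p+\frac{B}{pn}\ \ge\ \frac{a}{\epsilon^2}\ln\frac nT .$$

**COROLLARY 1.** *Fix $c_0>1$ and $p\in(0,1)$. Suppose that $n/T$ is sufficiently large, $(T/n)^{1/50}\le\epsilon\le c_0-1$, and $B\le\frac{ap}{2}\epsilon^{-2}n\ln(n/T)$. The least $m$ that achieves success probability $p$ in every dimension $d$ is*
$$\Theta\big(\epsilon^{-2}\log(n/T)\big).$$
*A Gaussian projection attains this order with $B=0$.*

The dependence on $p$ also limits methods that search several spaces.

**COROLLARY 2.** *Let $c,d,L$ and $\epsilon$ be as in Theorem 1. Suppose the union of the candidates of $J\le(n/T)^{1/100}$ reductions, each with parameters $(m,T,0)$, contains a $c$-ANN with probability at least $1/2$. For sufficiently large $L$, we have $m\ln(4J)\ge a\epsilon^{-2}L$.*

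### 5.2 An Inequality for Arbitrary Feature Maps

**THEOREM 2.** *For every $\alpha_0<1$ there is $C$ with the following property. Let $0<\alpha\le\alpha_0$ and $p,\delta\in(0,1]$. Let $\Phi:\mathbb R^d\to\mathbb R^M$ be measurable with finite range. Let $E$ be the set of $x\in\mathbb R^d$ for which some halfspace $H\subseteq\mathbb R^M$ satisfies*
$$\mathbf{Pr}[\Phi(\xi)\in H]\le\delta\qquad\text{and}\qquad\mathbf{Pr}\big[\Phi(\alpha x+\sqrt{1-\alpha^2}\,\xi)\in H\big]\ge p .\tag{2}$$
*Then*
$$\gamma(E)\ \le\ \Big(\frac2p\Big)^{CM}\Big(\frac{CM^2\delta}{p^2}\Big)^{1/(C\alpha^2)} .$$

The bound depends on neither $d$ nor the size of the range of $\Phi$.

## 6. THEORETICAL ANALYSIS

### 6.1 Sampling Deep Points

**LEMMA 1.** *Let $P$ be a finitely supported probability measure on $\mathbb R^M$, and let $0<p\le1$. Let $D$ be a compact convex set that meets every halfspace of $P$-measure at least $p/2$. There is a probability measure $Q$ on $D$ such that, for every halfspace $H$,*
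$$P(H)\ge p\quad\Longrightarrow\quad Q(H)\ge\tfrac12\,p^{C_0M}.$$

PROOF. Draw a set $S$ of $C_0M$ independent samples from $P$. If $\operatorname{conv}S$ meets $D$, output a point of the intersection, chosen as a function of $(S,D)$. Otherwise output a fixed point of $D$. Let $Q$ be the law of the output.

Suppose $P(H)\ge p$. With probability at least $p^{C_0M}$, all samples lie in $H$. Given this event, they are independent samples from $P_H$, the measure $P$ conditioned on $H$.

If $\operatorname{conv}S$ misses $D$, some halfspace $H'$ contains $S$ and misses $D$. Then $P(H')<p/2$, so $P_H(H')<1/2$. Thus $S$ misses a closed halfspace of $P_H$-measure above $1/2$. By Fact 2, this has conditional probability at most $1/2$. In the remaining case, the output lies in $\operatorname{conv}S\subseteq H$. $\square$

### 6.2 Yao–Yao Partitions around a Deep Point

We need the Yao–Yao center to depend continuously on the measure, so we include a proof.

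**LEMMA 2** ([28, 18]). *Every probability measure $\nu$ on $\mathbb R^M$ with a positive density can be assigned a center $z(\nu)$ and a partition of $\mathbb R^M$ into $2^M$ cells of equal measure, such that every closed halfspace containing $z(\nu)$ contains a cell. The map $\nu\mapsto z(\nu)$ is continuous in total variation.*

PROOF. We construct functions $y_k=x_k-\varphi_k(x_1,\dots,x_{k-1})$ for $k=1,\dots,M$. Let $\tau_k$ be the sign of $y_k$, with zero counted as positive. A *$k$-cell* is one of the $2^{k-1}$ sets on which $(\tau_1,\dots,\tau_{k-1})$ is constant. A *$k$-form* is a function
$$a_0+\sum_{j<k}a_j(\tau_1,\dots,\tau_{j-1})\,y_j .$$
It has $2^{k-1}$ real coefficients. Each set $\{y_j=0\}$ is null. Forms have two properties.

- **(i)** A $k$-form is at least $a_0$ on some $k$-cell. To find the cell, choose the signs in order so that $a_j(\tau_1,\dots,\tau_{j-1})\tau_j\ge0$.
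- **(ii)** A $k$-form with a nonzero coefficient has one strict sign almost everywhere on some $k$-cell. If $a_0\ne0$, apply (i) to the form or its negative. Otherwise, take the least $j$ with a nonzero coefficient $a_j(\tau_1,\dots,\tau_{j-1})$, fix those signs, and continue as in (i).

*Existence.* Suppose $y_1,\dots,y_{k-1}$ are given and the $k$-cells have equal measure. Map $\mathbb R^M$ to $\mathbb R^{2^{k-1}}$ by $x_k$ and the $2^{k-1}-1$ nonconstant basis forms. Apply Fact 3 to the images of the restrictions of $\nu$ to the $k$-cells. We obtain a number $a$ and a $k$-form $\varphi$, with coefficients not all zero, such that
$$\{ax_k>\varphi\}\text{ and }\{ax_k<\varphi\}\text{ each hold at most half of every $k$-cell.}\tag{3}$$
By (ii), $a\ne0$. Put $\varphi_k=\varphi/a$. Then $\tau_k$ bisects every $k$-cell.

*Uniqueness.* By (ii), the difference of two distinct $k$-forms has a strict sign almost everywhere on some cell. The density is positive, so they cannot both bisect that cell.

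*Continuity.* Let $\nu_i\to\nu$, and assume inductively that the coefficients of $\varphi_1,\dots,\varphi_{k-1}$ converge. Then the basis forms and the cell indicators converge almost everywhere. Normalize each pair $(a,\varphi)$ to have a unit coefficient vector. By Fatou's lemma, every subsequential limit satisfies (3) for $\nu$. It therefore has $a\neq0$ and yields the unique $\varphi_k$ of $\nu$. Hence the coefficients of $\varphi_k$ converge.

Finally, let the $k$-th coordinate of $z(\nu)$ be the constant term of $\varphi_k$, and take the $(M+1)$-cells as the partition. Since $x_k=y_k+\varphi_k$, every affine function $\ell$ is an $(M+1)$-form with constant term $\ell(z(\nu))$. By (i), $\ell\ge\ell(z(\nu))$ on some cell. $\square$

The next lemma moves the center to any deep point by reweighting the measure. The depth is paid once, rather than once per dimension.

**LEMMA 3.** *Let $z$ be $\beta$-deep for a probability measure $\mu$ on a finite set $V\subset\mathbb R^M$. There are at most $2^M$ subsets of $V$, each of measure at least $\beta2^{-M-1}$, such that every halfspace containing $z$ contains one of them.*

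PROOF. Translate so that $z=0$. Let $\mathcal W$ be the compact convex set of probability vectors $w$ on $V$ with $w\le\mu/\beta$. For $v\in\mathbb R^M$, let $\mathcal W(v)$ consist of those supported on $\{x:\langle x,v\rangle\ge0\}$. This set is convex. It is nonempty because $0$ is $\beta$-deep. The map $v\mapsto\mathcal W(v)$ has a closed graph.

Fix $\eta>0$. Let $\nu_w=\sum_{x\in V}w(x)\,\mathcal N(x,\eta^2I)$, and put $r=\eta\sqrt{2M+2}$. By the Gaussian tail bound,
$$\text{if $\mathcal N(x,\eta^2I)$ gives a closed halfspace measure at least $2^{-M-1}$, then $x$ is within distance $r$ of it.}\tag{4}$$

By Lemma 2, the correspondence $w\mapsto\mathcal W(-z(\nu_w))$ has a closed graph. Kakutani's fixed point theorem gives $w\in\mathcal W(-z')$, where $z'=z(\nu_w)$.

We claim that $|z'|\le r$. Suppose $z'\ne0$. The closed halfspace $\{x:\langle x-z',z'\rangle\ge0\}$ contains a cell, so its $\nu_w$-measure is at least $2^{-M}$. Every $x$ in the support of $w$ has $\langle x,z'\rangle\le0$, and so is at distance at least $|z'|$ from that halfspace. The claim follows from (4).

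For each cell $K$ of $\nu_w$, define
$$A_K=\{x\in V:\ \mathcal N(x,\eta^2I)(K)\ge2^{-M-1}\}.$$
We have $2^{-M}=\nu_w(K)\le w(A_K)+2^{-M-1}$, and hence $\mu(A_K)\ge\beta2^{-M-1}$. For any unit vector $u$, some cell $K$ lies in $\{x:\langle x-z',u\rangle\ge0\}$. By (4) and the claim, $\langle x,u\rangle\ge-2r$ on all of $A_K$.

There are finitely many families of subsets of $V$, so one family $\{A_K\}$ occurs for arbitrarily small $\eta$. A proper halfspace containing $0$ has the form $\{\langle x,u\rangle>-t\}$ with $|u|=1$ and $t>0$. Taking such an $\eta$ with $2r<t$ shows that it contains a member of this family. $\square$

### 6.3 Proof of Theorem 2

Halfspaces have finitely many traces on the range of $\Phi$. Hence $E$ is measurable, and for $x\in E$ we can measurably choose a halfspace $H_x$ satisfying (2) from a finite list.

#### 6.3.1 The Stages

Put
$$\Delta=1-\alpha^2,\qquad N=2\lceil24/\Delta^2\rceil,\qquad\sigma^2=\alpha^2\Delta/N,\qquad\rho_j^2=\alpha^2+j\sigma^2\quad(0\le j\le N).$$
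Then $N$ is bounded in terms of $\alpha_0$. Also $\rho_N^2=\alpha^2(2-\alpha^2)$ is smaller than both $1$ and $2\alpha^2$.

For $y\in\mathbb R^d$, let $P_j^y$ be the law of $\Phi\big(y+\sqrt{1-\rho_j^2}\,\xi\big)$. With $U\sim\gamma$,
$$P_j^y=\mathbf E_U\,P_{j+1}^{\,y+\sigma U}.\tag{5}$$
We will use the constants
$$p_j=4^{-j}p,\qquad\theta=\tfrac12\,p_N^{C_0M},\qquad\beta=\frac{\theta p_N}{M+1},\qquad\beta_*=\frac{p_N}{2M+2}.$$

#### 6.3.2 Constructing the Samplers

For $j=N,N-1,\dots,0$, we construct probability measures $Q_j^y$ on $\mathbb R^M$ with three properties.

- **Q1:** $Q_j^y(H)\ge\theta$ for every halfspace $H$ with $P_j^y(H)\ge p_j$.
- **Q2:** $Q_N^y$ is supported on $D_{\beta_*}(P_N^y)$.
- **Q3:** For $j<N$, $Q_j^y$ is supported on $D_\beta(R_j^y)$, where $R_j^y=\mathbf E_U\,Q_{j+1}^{\,y+\sigma U}$.

For $j=N$, Fact 1 shows that $D_{\beta_*}(P_N^y)$ meets every halfspace of measure at least $p_N/2$. Lemma 1 gives $Q_N^y$.

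Let $j<N$, and suppose $P_j^y(H)\ge p_j/2=2p_{j+1}$. By (5), with probability at least $p_{j+1}$ over $U$, we have $P_{j+1}^{y+\sigma U}(H)\ge p_{j+1}$. By **Q1** at stage $j+1$, it follows that $R_j^y(H)\ge\theta p_N$. By Fact 1, $H$ meets $D_\beta(R_j^y)$. So Lemma 1 applies with $P=P_j^y$ and $D=D_\beta(R_j^y)$, and gives $Q_j^y$.

At each stage, the measures $Q_j^y$ are supported on one finite set independent of $y$, with weights measurable in $y$. This follows by induction. By (1), the set $D$ takes finitely many values and depends measurably on $y$, and the samples in Lemma 1 come from the finite range of $\Phi$.

#### 6.3.3 Removing the Correlation

Let $(X,Y_j)$ be a centered Gaussian pair in $\mathbb R^d\times\mathbb R^d$ with covariance matrices $I$ and $\rho_j^2I$, and cross-covariance $\kappa_jI$. We start with $\kappa_0=\alpha$, which means $Y_0=\alpha X$. At stage $j$, write
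$$X=\frac{\kappa_j}{\rho_j^2}\,Y_j+\sqrt{1-\kappa_j^2/\rho_j^2}\;W,\qquad Y_{j+1}=Y_j+\sigma U .$$
Here $(W,U)$ is a pair of $(-\lambda_j)$-correlated standard Gaussians, independent of $Y_j$, and we may choose $\lambda_j\in[0,1/2]$. Then
$$\kappa_{j+1}=\kappa_j-\lambda_j\sigma\sqrt{1-\kappa_j^2/\rho_j^2}.$$

For $j\ge N/2$ and $0\le\kappa_j\le\alpha$, the square root is at least $\sqrt{\Delta/3}$. The last $N/2$ stages therefore allow a total decrease of at least
$$\frac N2\cdot\frac\sigma2\cdot\sqrt{\Delta/3}=\alpha\Delta\sqrt{N/48}\ \ge\ \alpha .$$
Choose the $\lambda_j$ so that $\kappa_j$ decreases to $\kappa_N=0$.

Define
$$u_j=\mathbf E\big[\mathbf 1_E(X)\,Q_j^{Y_j}(H_X)\big].$$
By (2) and **Q1**, $u_0\ge\theta\gamma(E)$. We claim that
$$u_{j+1}\ge(bu_j)^2,\qquad\text{where }b=\beta2^{-2M-1}.\tag{6}$$

Condition on $Y_j=y$, so that $X$ is a function of $W$. Fix $z$ in the support of $Q_j^y$, and put
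$$v(y,z)=\mathbf{Pr}_W[X\in E,\ z\in H_X].$$
By **Q3**, Lemma 3 applies to $z$ and $R_j^y$. By the pigeonhole principle, one of its sets $A$ satisfies
$$R_j^y(A)\ge\beta2^{-M-1}\qquad\text{and}\qquad\mathbf{Pr}_W[X\in E,\ A\subseteq H_X]\ge2^{-M}v(y,z).$$
Let $F(W)$ be the indicator of the last event, and let $G(U)=Q_{j+1}^{\,y+\sigma U}(A)$. Then $\mathbf EG=R_j^y(A)$, and pointwise
$$\mathbf 1_E(X)\,Q_{j+1}^{Y_{j+1}}(H_X)\ \ge\ F(W)\,G(U).$$
By Fact 5, the conditional expectation of the left side is at least $(b\,v(y,z))^2$. Now average over $z\sim Q_j^y$ and over $y$. The mean of $v(y,z)$ is $u_j$, so Jensen's inequality gives (6).

Inequality (6) says that $b^2u_{j+1}\ge(b^2u_j)^2$. Therefore
$$u_N\ge\big(b^2\theta\,\gamma(E)\big)^{2^N}.\tag{7}$$

#### 6.3.4 The Last Stage

We may assume $\delta\le\beta_*^2$, since otherwise the claimed bound exceeds $1$ for large $C$.

At stage $N$, the vectors $X$ and $Y_N$ are independent. Fix $X=x\in E$, and let $f$ be the indicator of $\Phi^{-1}(H_x)$, so that $\|f\|_2\le\sqrt\delta$. If $Q_N^{Y_N}(H_x)>0$, then **Q2** gives
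$$\mathsf N_{\rho_N}f(Y_N/\rho_N)=P_N^{Y_N}(H_x)\ge\beta_* .$$
The vector $Y_N/\rho_N$ is standard Gaussian. Markov's inequality and Fact 4 yield
$$u_N\le\big(\sqrt\delta/\beta_*\big)^{1+\rho_N^{-2}}\le\big(\delta/\beta_*^2\big)^{1/(4\alpha^2)}.$$
Together with (7), this gives
$$\gamma(E)\le\frac1{b^2\theta}\Big(\frac{\delta}{\beta_*^2}\Big)^{2^{-N-2}/\alpha^2}.$$
For a constant $C\ge2^{N+2}$ depending only on $\alpha_0$, we have $b^2\theta\ge(p/2)^{CM}$ and $\beta_*^{-2}\le CM^2/p^2$. The theorem follows. $\square$

### 6.4 Data-Dependent Thresholds

Whether a point is a candidate depends on the other data vectors, and their digits may encode the whole dataset. We will compare each point only with a few *pivots*. The next lemma bounds how much information the pivots can contribute.

Fix $g:\{\pm1\}^d\to\mathbb R^{m+1}$. For $\mathbf u=(u_1,\dots,u_k)$ with $u_l\in\mathbb R^{m+1}$, let $\mathcal F(g,\mathbf u)$ be the family of all sets
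$$\Big\{q\in\{\pm1\}^d:\ \langle v,g(q)\rangle>\max_l\,\langle u_l,g(q)\rangle\Big\},\qquad v\in\mathbb R^{m+1}.$$

**LEMMA 4.** *As $\mathbf u$ varies, $\mathcal F(g,\mathbf u)$ takes at most $\exp\big(O(km^2(d+\ln k))\big)$ values.*

PROOF. Consider the systems in the unknown $v$ that prescribe, for each of the $K=k2^d$ pairs $(q,l)$, either $\langle v-u_l,g(q)\rangle>0$ or $\langle v-u_l,g(q)\rangle\le0$. The family is determined by which of these systems are feasible.

By Motzkin's transposition theorem [24], a system is infeasible exactly when a nonnegative combination of its inequalities eliminates $v$ and leaves a false statement. Such a combination is a sum of eliminating combinations of minimal support, and one of these is already contradictory.

A minimal combination involves at most $m+2$ pairs $(q,l)$. Its coefficients are determined up to scale by $g$ and those pairs. Whether it is contradictory depends on $\mathbf u$ only through the sign of one linear form.

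Thus the family is determined by the signs of at most $R=(K+1)^{m+2}$ fixed linear forms in $k(m+1)$ variables. These have at most $(2R+1)^{k(m+1)}$ sign patterns. $\square$

### 6.5 Proof of Theorem 1

All constants below depend only on $c_0$. We take $L_0$ sufficiently large, and note that $n\ge e^L$. We may assume $m\le L/\epsilon^2$, since otherwise there is nothing to prove. By padding with zeros, we may assume $d=\lceil4c^8\epsilon^{-2}\ln n\rceil$.

**The hard instance.** Let $\alpha=\cos(\pi/(2c^4))$. Then $\alpha\le\cos(\pi/(2c_0^4))<1$, and
$$\alpha\le\tfrac\pi2(1-c^{-4})\le2\pi\epsilon .$$
Draw independent $x_1,\dots,x_n,\xi\sim\gamma$ and a uniform index $I$. Taking signs coordinatewise, set
$$o_i=\operatorname{sign}(x_i),\qquad q=\operatorname{sign}\big(\alpha x_I+\sqrt{1-\alpha^2}\,\xi\big).$$

Each coordinate of $q$ differs from that of $o_I$ with probability $\arccos(\alpha)/\pi=1/(2c^4)$. For any other $o_i$, the probability is $1/2$. Apply Hoeffding's inequality with deviation $\epsilon/(2c^4)$. Except with probability $1/n$, the relative Hamming distance from $q$ is below $1/(2c^3)$ for $o_I$, and above $1/(2c)$ for all other points. In that case $o_I$ is the only $c$-ANN. The data points are also distinct, except with probability $1/n$.

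We can therefore fix the seed so that $I$ is a candidate with probability at least $p-2/n$.

**From ranks to halfspaces.** Append a coordinate $1$ to $g_s(q)$. Replace $v_i$ by $(2v_i,-|v_i|^2)$ for Euclidean search, or by $(v_i,0)$ for inner product search. Candidates are now ranked by inner product in $\mathbb R^{m+1}$. There are finitely many queries, so a small change in the last coordinates of the $v_i$ implements the tie-breaking order and removes all ties.

Draw $k=\lceil e^{L/2}\rceil$ independent uniform indices $j_1,\dots,j_k$. Let $u_l=v_{j_l}$, and define
$$S_i=\Big\{q'\in\{\pm1\}^d:\ \langle v_i,g_s(q')\rangle>\max_l\,\langle u_l,g_s(q')\rangle\Big\}\ \in\ \mathcal F(g_s,\mathbf u).$$

If $I$ is a candidate and no $j_l$ is, then $q\in S_I$. Some $j_l$ is a candidate with probability at most $kT/n\le2e^{-L/2}$.

Call a set *light* if it has at most $\delta2^d$ elements, where $\delta=e^{-L/3}$. The indices $I,j_1,\dots,j_k$ are exchangeable given the dataset, so $\mathbf E|S_I|\le2^d/(k+1)$. Hence $S_I$ is light except with probability $e^{-L/6}$. Since $p\ge e^{-L/50}$, we obtain
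$$\mathbf{Pr}[\,S_I\text{ is light and }q\in S_I\,]\ \ge\ 3p/4.\tag{8}$$

For a family $\mathcal F$, let $E(\mathcal F)$ be the set of $x\in\mathbb R^d$ for which some light $S\in\mathcal F$ satisfies
$$\mathbf{Pr}\big[\operatorname{sign}(\alpha x+\sqrt{1-\alpha^2}\,\xi)\in S\big]\ge p/4 .$$
By (8), $x_I\in E(\mathcal F(g_s,\mathbf u))$ with probability at least $p/2$. Since $I$ is uniform,
$$\mathbf{Pr}\big[\text{at least $pn/4$ of the $x_i$ lie in }E(\mathcal F(g_s,\mathbf u))\big]\ \ge\ p/4.\tag{9}$$

**One family.** Fix any $s$ and $\mathbf u$, and let $\mathcal F=\mathcal F(g_s,\mathbf u)$. Its members are preimages of halfspaces under
$$q'\mapsto\Big(g_s(q'),\ \max_l\,\langle u_l,g_s(q')\rangle\Big)\in\mathbb R^{m+2}.$$
Compose this map with $\operatorname{sign}$, and apply Theorem 2 with $M=m+2$ and probability $p/4$. Our assumptions give $M\le3Le^{L/25}$, so
$$16CM^2\delta/p^2\ \le\ 144\,CL^2e^{(3/25-1/3)L}\ \le\ e^{-L/5}.$$
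Consequently,
$$\gamma(E(\mathcal F))\ \le\ \phi:=(8/p)^{C(m+2)}\exp\Big(-\frac{L}{5C\alpha^2}\Big).$$

**All families.** We have $k\le2\sqrt n$ and $m,d=O(n^{1/25}\ln n)$. By Lemma 4, the number of distinct families is at most $2^B\exp(n^{0.7})\le e^{B+pn}$.

Suppose $4e\phi/p\le1$. For a fixed family, the binomial tail bound shows that at least $pn/4$ of the independent $x_i$ lie in $E(\mathcal F)$ with probability at most $(4e\phi/p)^{pn/4}$. A union bound and (9) give
$$p/4\le e^{B+pn}(4e\phi/p)^{pn/4},\qquad\text{and hence}\qquad\ln\frac{p}{4e\phi}\le\frac{4B}{pn}+8 .$$
The last inequality also holds trivially if $4e\phi/p>1$. Substituting the value of $\phi$, we obtain
$$\frac{L}{5C\alpha^2}\ \le\ C(m+2)\ln\frac8p+\ln\frac{4e}p+8+\frac{4B}{pn}.$$
Since $m\ge1$ and $\alpha\le2\pi\epsilon$, the theorem follows. $\square$

### 6.6 Proofs of the Corollaries

The lower bound in Corollary 1 is immediate from Theorem 1. For the upper bound, we repeat the argument of [26] with $\epsilon$ and $p$ explicit. Let
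$$t=\ln\frac{2n}{(1-p)T},\qquad m=\Big\lceil\frac{100\,t}{\min(\epsilon,1)^2}\Big\rceil,\qquad\Lambda=m+2\sqrt{mt}+2t .$$
Then $\Lambda<c^2(m-2\sqrt{mt})$. Project with $m$ standard Gaussian vectors, and let $r$ be the nearest neighbor distance.

By the $\chi^2$ tail bounds of [17], the nearest neighbor has squared projected distance at most $\Lambda r^2$, except with probability $e^{-t}$. A point farther than $cr$ falls within this threshold with probability at most $e^{-t}$. By Markov's inequality, fewer than $T$ such points do so, except with probability $ne^{-t}/T$. When both events hold, the top $T$ include a $c$-ANN. The total failure probability is at most $1-p$.

For Corollary 2, choose one of the $J$ reductions at random as part of the seed, and apply Theorem 1 with $p=1/(2J)$. $\square$

## 7. DISCUSSIONS

### 7.1 More on Our Results

*Early termination.* Suppose a method reads points in score order, stops by any adaptive rule, and returns a point it has read. If it succeeds with probability $p$ and reads $\bar T$ points in expectation, its first $\lceil2\bar T/p\rceil$ points contain a $c$-ANN with probability at least $p/2$. Theorem 1 therefore also bounds the expected cost of every early-termination test.

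*Other distances.* The hard instance lies on the Boolean cube. After adjusting $c$, the lower bound holds for Hamming distance and for every fixed $\ell_r$ with $r<\infty$.

*Incidences.* Suppose a finite set of points and a finite set of halfspaces in $\mathbb R^M$ have incidence density $p$. At least a $p/2$ fraction of the halfspaces contain at least a $p/2$ fraction of the points. Fact 1 and Lemma 1 give a $\frac{p}{4(M+1)}$-deep point lying in a $(p/2)^{O(M)}$ fraction of the halfspaces. Lemma 3 then gives completely incident subsets, each of relative size $(p/2)^{O(M)}$. For halfspaces, this removes the factor $M^{-O(M)}$ from the bound of [9].

### 7.2 Limitations

The constant $a$ from our proof decays exponentially in a power of $c_0$. The theorem therefore says nothing numerical about a setting such as $c=4$ and $m=6$, and it leaves open the optimal dependence on large $c$. It is a bound for worst-case data, and does not exclude gains on data of low intrinsic dimension. It also does not cover methods, such as graph search, that use the points already read to choose the next candidates.

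## 8. CONCLUSIONS

We have shown that reducing $(1+\epsilon)$-ANN search to exact top-$T$ search takes $\Theta(\epsilon^{-2}\log(n/T))$ dimensions. Non-linear encoders, separate treatment of queries and data, jointly optimized data vectors and infinite precision together save at most a constant factor over a Gaussian projection.
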